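# Tree-reweighted bounds match their integrality gaps up to constants for binary and twisted metric MRFs

Claude

*Autonomous unpublished manuscript*

**Abstract** The tree-reweighted (TRW) upper bound on the log partition function makes two approximations: it enlarges the marginal polytope, and it replaces the entropy by that of spanning trees. We show that for large classes of pairwise Markov random fields (MRFs), frustrated ones included, the second approximation costs only a constant.

Write the edge potentials as nonnegative penalties. The *distortion* of an upper bound is the least factor by which the penalties must be multiplied to turn it into a lower bound, for all node potentials and coupling strengths. Consider TRW with optimized edge appearance probabilities, over any convex relaxation whose corresponding factor for MAP inference is α. Its distortion lies between α and α + 4 for binary pairwise MRFs. It lies between α and 9α + 8 when the penalties are a metric twisted by isometries. These constants do not depend on the graph or on the number of labels.

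For binary MRFs on n nodes, the distortion is at most 5 over the marginal polytope. With cycle inequalities it is O(log n), and at most 6 on planar graphs. We also determine which symmetric penalty tables have bounded distortion over the marginal polytope. Finally, for unfrustrated Ising, Potts and clock models without node potentials, the optimized closed-form TRW bound becomes a lower bound when the couplings are doubled. The factor 2 cannot be improved.

**Keywords** Partition function · Graphical model · Tree-reweighted bound · Integrality gap · Frustration · Variational methods

## 1 Introduction

Most tasks performed with an MRF, from computing marginals to fitting parameters, go through its partition function. This quantity is NP-hard to approximate even for binary models of bounded degree (Sly and Sun 2014), so in practice it is often replaced by a bound. A bound is far more useful when we know how loose it can be.

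The TRW bound of Wainwright et al. (2005) is the standard variational upper bound. It optimizes over a relaxation of the marginal polytope and uses spanning trees to bound the entropy. Krishnamurthy et al. (2008) found a closed form for it when the potentials are generalized associative. They also derived closed-form lower bounds for binary associative models, with an error estimate in the attractive case that grows with the number of edges. They raised the questions of extending the lower bounds to arbitrary binary fields, of optimizing the edge appearance probabilities, and of deciding when TRW is accurate.

Experiments have shown that tightening the polytope improves TRW considerably, even if the tree entropy is kept (Sontag and Jaakkola 2007; Krishnan et al. 2015). This is surprising, since a spanning tree ignores almost every edge of a dense graph. The existing approximation guarantee for TRW does deteriorate with density (Cosson and Shah 2021).

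We measure the error in the couplings. If an upper bound evaluated at C times the couplings is a lower bound, then it is exact at some rescaling of the couplings between 1 and C. We call the least such C the distortion. It involves no additive error, and at zero temperature it becomes an integrality gap.

**Our contributions** In Sect. 3 we prove our main result, Fact 4. For binary and for twisted metric MRFs, the distortion of optimized TRW over any relaxation equals the integrality gap of that relaxation, up to universal constants. No other bounded entropy approximation on the same relaxation can do better than this gap. The proof rests on a converse to the TRW entropy inequality (Fact 3): any rounding that preserves node marginals can be modified to attain the full tree entropy, with a controlled increase in the penalty on each edge.

In Sect. 4 we obtain tractable two-sided bounds for frustrated models with arbitrary node potentials. They cover all binary pairwise MRFs, and cyclic shift constraints with any number of labels.

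In Sect. 5 we treat a class of circulant potentials without node potentials. We identify the optimal edge appearance probabilities and turn the closed form of Krishnamurthy et al. into a lower bound.

In Sect. 6 we show that the factor 2 in that bound is optimal. We also classify the symmetric tables, and the rows of generalized associative tables, for which TRW over the marginal polytope has bounded distortion.

## 2 Preliminaries

This section fixes notation, defines the two quantities that we compare, and reviews earlier guarantees.

### 2.1 Pairwise models

Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes, and let $\mathcal X=\{0,\dots,m-1\}$ be the set of labels. Each edge $e=(s,t)$ carries a *table* $D_{st}:\mathcal X^2\to[0,\infty)$, with $D_{ts}(j,i)=D_{st}(i,j)$, and a *coupling* $J_e\ge0$. The node potentials $\theta_s:\mathcal X\to\mathbb R$ are arbitrary. Writing $D_e(\mathbf y)=D_{st}(y_s,y_t)$, the log partition function is

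$$A(\theta,J)=\log\sum_{\mathbf y\in\mathcal X^V}\exp\Big(\sum_s\theta_s(y_s)-\sum_eJ_eD_e(\mathbf y)\Big).$$

Let $\mathrm{MAP}(\theta,J)$ be the largest exponent in this sum. With $H$ denoting entropy, every distribution $\nu$ on $\mathcal X^V$ satisfies the Gibbs inequality

$$A(\theta,J)\ge\sum_s\mathbb E_\nu\theta_s-\sum_eJ_e\,\mathbb E_\nu D_e+H(\nu).\tag{1}$$

### 2.2 TRW over a relaxation

The polytope $\mathrm{LOCAL}(G)$ consists of the pseudomarginals $\tau$, that is, node distributions $\tau_s$ and edge distributions $\tau_{st}$ consistent with them. The marginal polytope $\mathrm{MARG}(G)$ consists of those that come from a distribution on $\mathcal X^V$. A *relaxation* is a compact convex set $\mathcal P$ with $\mathrm{MARG}(G)\subseteq\mathcal P\subseteq\mathrm{LOCAL}(G)$.

We write $c_e=c_e(\tau)=\sum_{i,j}\tau_e(i,j)D_e(i,j)$ and $\langle\theta,\tau\rangle=\sum_{s,i}\theta_s(i)\tau_s(i)$. For a spanning tree $T$ of $G$, put

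$$H_T(\tau)=\sum_sH(\tau_s)-\sum_{e\in T}I(\tau_e),$$

where $I$ is mutual information. This function is concave and nonnegative on $\mathrm{LOCAL}(G)$. Define

$$\mathrm{TRW}_{\mathcal P}(\theta,J)=\max_{\tau\in\mathcal P}\Big\{\langle\theta,\tau\rangle-\langle J,c(\tau)\rangle+\min_TH_T(\tau)\Big\}.\tag{2}$$

By the minimax theorem, (2) is the usual TRW bound minimized over the edge appearance probabilities $\rho$ in the spanning tree polytope. It satisfies $A\le\mathrm{TRW}_{\mathcal P}$ (Wainwright et al. 2005). Dropping the entropy from (2) gives the relaxed MAP value $\mathrm{LP}_{\mathcal P}(\theta,J)$.

### 2.3 Distortion and integrality gap

Fix $G$, the tables and $\mathcal P$. The *distortion* $C$ and the *integrality gap* $\alpha$ are the least numbers, at least 1, such that

$$\mathrm{TRW}_{\mathcal P}(\theta,CJ)\le A(\theta,J),\qquad \mathrm{LP}_{\mathcal P}(\theta,\alpha J)\le\mathrm{MAP}(\theta,J)$$

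for all $\theta$ and all $J\ge0$. Each is infinite if no such number exists. The node potentials are not rescaled. For the marginal polytope, $\alpha=1$.

The gap has a standard description in terms of rounding.

**Fact 1** *Let $a\ge1$. Then $\alpha\le a$ if and only if, for every $\tau\in\mathcal P$, there is a distribution $\pi$ on $\mathcal X^V$ with node marginals $\tau_s$ and with $\mathbb E_\pi D_e\le a\,c_e(\tau)$ on every edge.*

*Proof* Given $\pi$, averaging over it shows that $\mathrm{MAP}(\theta,J)\ge\langle\theta,\tau\rangle-a\langle J,c\rangle$.

Conversely, consider the pairs $((\pi_s)_s,b)$, where $\pi$ is a distribution and $b_e\ge\mathbb E_\pi D_e$ for all $e$. They form a closed convex set. If $((\tau_s)_s,ac)$ lies outside it, separation gives $\theta$ and $J$ with

$$\langle\theta,\tau\rangle-a\langle J,c\rangle>\sup_{\pi,b}\{\langle\theta,\pi\rangle-\langle J,b\rangle\}.$$

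The supremum is finite only if $J\ge0$, and then it equals $\mathrm{MAP}(\theta,J)$. Hence $\alpha>a$. □

### 2.4 Earlier guarantees

Cosson and Shah (2021) approximate $A$ by a variant of TRW when the log-potentials are nonnegative. Their ratio is $\sqrt{(d+1)/2}$ on graphs of maximum average degree $d$. This is a different measure of error from ours.

The idea of analyzing a variational bound through a rounding that respects entropy is due to Risteski (2016) and Risteski and Li (2016); see also Jain et al. (2019). That work gives additive guarantees for dense and related models, and multiplicative guarantees on $A$ for Ising models without node potentials.

Lower bounds on $A$ are known from the Bethe approximation for attractive binary models (Ruozzi 2012) and from negative tree weights (Liu and Ihler 2010). Accuracy much finer than ours is possible for attractive binary models. It takes randomized polynomial time when the node potentials all favor the same label (Jerrum and Sinclair 1993), and time $\exp(\tilde O(n^{1/3}))$ in general (Liu and Yin 2026).

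For MAP inference, roundings as in Fact 1 are well developed (Kleinberg and Tardos 2002; Chekuri et al. 2004). Their analyses do not concern entropy.

### 2.5 Classes of tables

**Shift tables** These are the tables $D_{st}(i,j)=[\![i-j\ne g_{st}]\!]$, with arithmetic modulo $m$. After terms in a single variable are moved into the node potentials, every binary pairwise MRF has this form with $m=2$. Attractive edges have $g_{st}=0$ and repulsive edges have $g_{st}=1$. We always use this parameterization for binary models.

**Rigid tables** A table is *$\kappa$-rigid* if each row and each column has at most one zero, and all nonzero entries lie in $[1,\kappa]$. Shift tables are 1-rigid.

Following Krishnamurthy et al. (2008), a potential is *generalized associative* if all its rows and columns are permutations of one list. Suppose the largest entry of the list is unique. After subtracting that entry, the potential equals $-J_eD_e$ with $D_e$ rigid. Here $\kappa$ is the range of the list divided by the difference between its two largest entries.

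**Twisted metric tables** The tables of a model are *twisted metric* if each node $s$ has a pseudometric $d_s$ on $\mathcal X$ such that, on every edge and for all labels,

$$|D_{st}(i,j)-D_{st}(i',j')|\le d_s(i,i')+d_t(j,j'),\tag{3}$$

$$|d_s(i,i')-d_t(j,j')|\le D_{st}(i,j)+D_{st}(i',j').\tag{4}$$

The main example is $D_{st}(i,j)=d(\sigma_{st}(i),j)$, where $d$ is any metric and each $\sigma_{st}$ is an isometry of $d$. Both conditions then follow from the triangle inequality. The isometries need not compose to the identity around cycles, so the model may be frustrated.

## 3 Accuracy of the TRW entropy

In this section we construct true distributions whose entropy is at least the TRW entropy. We start from a rounding, which may have almost no entropy. For each node $v$ we then resample the labels on a set $S_v$ containing $v$, which supplies the entropy that TRW assigns to $v$. The difficulty is to choose these sets so that no edge pays for too many of their boundaries.

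### 3.1 A random carrier tree

Give the edges lengths $\ell_e\ge0$. Let $T$ be a minimum spanning tree for these lengths, rooted at a node $o$. For $v\ne o$, let $p(v)$ be its parent in $T$, let $e(v)=(v,p(v))$, and let $r_v=\ell_{e(v)}$. Put $r_o=\infty$. For $S\subseteq V$, let $\partial S$ be the set of edges with exactly one end in $S$.

Fix $K\in\{2,4\}$, and assume for now that all lengths are positive. We use the moat-growing process of Agrawal et al. (1995) and Goemans and Williamson (1995), with activity times fixed in advance as in Könemann et al. (2005).

**Growing moats** Time $\lambda$ runs from 0 to $\max_{v\ne o}r_v/K$. A node $v$ is *active* while $K\lambda<r_v$. Each edge has a load, initially zero, and is *tight* once its load equals its length. A *moat* is a connected component of the graph of tight edges that contains an active node. The load of $e$ grows at a rate equal to the number of moats $M$ with $e\in\partial M$.

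The rates change only finitely often. A tight edge lies inside a component, so no load ever exceeds the length of its edge.

**One moat per block** A *block* at time $\lambda$ is a component of the graph of edges with $\ell_e\le K\lambda$. Loads grow at rate at most 2, so a tight edge has $\ell_e\le2\lambda\le K\lambda$. Every moat therefore lies in a block.

Since $T$ is a minimum spanning tree, each block is connected by edges of $T$ of length at most $K\lambda$. All nodes of the block except the one nearest the root have $r_v\le K\lambda$ and are inactive. So each block contains at most one moat, and each moat contains exactly one active node. We write $M_v(\lambda)$ for the moat of the active node $v$.

**Radius of a moat** Let $K=4$. Maintain a forest by adding the edges one at a time as they become tight, skipping those that would close a cycle. Every moat spans a subtree of this forest. Let $w\in M_v(\lambda)$, and let $P$ be the path from $v$ to $w$ in the forest.

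Consider a time $\lambda'<\lambda$. A moat that meets $P$ meets it in a subpath. It thus has at most two boundary edges on $P$, and the moat of $v$ has at most one. If $N(\lambda')$ edges of $P$ are longer than $4\lambda'$, then $P$ meets at most $N(\lambda')$ blocks besides that of $v$. The total load on $P$ therefore grows at rate at most $1+2N(\lambda')$.

All edges of $P$ are tight at time $\lambda$, so

$$\ell(P)\le\int_0^\lambda\big(1+2N(\lambda')\big)\,d\lambda'\le\lambda+2\sum_{e\in P}\frac{\ell_e}{4}=\lambda+\frac{\ell(P)}2 .$$

Hence $\ell(P)\le2\lambda<r_v/2$.

**The tree** For $v\ne o$, draw $\lambda_v$ independently and uniformly from $[0,r_v/K)$, and put $S_v=M_v(\lambda_v)$. Put $S_o=V$. Components only merge, so any two of these sets are nested or disjoint.

Suppose that $v\ne o$ and $u\in S_v\setminus\{v\}$. Then $u$ is inactive at time $\lambda_v$, so $u\ne o$ and $\lambda_u<r_u/K\le\lambda_v$. It follows that $S_u\subseteq S_v$. Also $v\notin S_u$, since otherwise the same argument would give $\lambda_v<\lambda_u$.

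The sets are therefore distinct, and those containing a node $u$ form a chain whose smallest member is $S_u$. If $S_v$ is the next member, make $v$ the parent of $u$. This defines a tree $R$ rooted at $o$, in which $S_v$ consists of $v$ and its descendants. The edges of $R$ need not belong to $G$.

The quantity $r_v\Pr(e\in\partial S_v)$ is $K$ times the load that the moats of $v$ place on $e$. Its sum over $v\ne o$ is therefore at most $K\ell_e$.

To allow zero lengths, add $\varepsilon$ to every length. The tree $T$ remains minimal. Since there are finitely many trees on $V$, the laws of $R$ converge along a sequence $\varepsilon\to0$, and both bounds pass to the limit. We have proved the following.

**Fact 2** *For $K\in\{2,4\}$ there is a random tree $R$ on $V$, rooted at $o$, whose descendant sets $S_v$ satisfy*

$$\sum_{v\ne o}r_v\Pr(e\in\partial S_v)\le K\ell_e\qquad\text{for all }e\in E.\tag{5}$$

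*When $K=4$ and $v\ne o$, every node of $S_v$ is joined to $v$ by a path in $G$ of length at most $r_v/2$.*

### 3.2 Resampling along the carrier tree

Let $\tau\in\mathrm{LOCAL}(G)$, and let $\pi$ be any distribution on $\mathcal X^V$ with node marginals $\tau_s$. Put $b_e=\mathbb E_\pi D_e$ and $c_e=c_e(\tau)$.

For each class of tables we will choose lengths, which determine $T$ and $R$. We will also choose a Markov kernel $Q_v$ on $\mathcal X^V$ for each $v\ne o$. When $\xi\sim\pi$ and $\xi'\sim Q_v(\xi,\cdot)$, the kernel will satisfy

$$\xi'\sim\pi,\qquad H(\xi'_v\mid\xi)\ge H(\tau_v)-I(\tau_{e(v)}).\tag{6}$$

Draw $R$, and give every node $v$ a full labeling $\xi^v\in\mathcal X^V$ as follows. The root receives $\xi^o\sim\pi$. A node $v$ whose parent in $R$ is $u$ receives $\xi^v\sim Q_v(\xi^u,\cdot)$, drawn with fresh randomness. Each node then reads its own coordinate, $y_v=\xi^v_v$. Let $\nu$ be the law of $\mathbf y$.

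Given $R$, every $\xi^v$ has law $\pi$, so $\nu$ has node marginals $\tau_s$. Moreover, given $R$, the pair $(\xi^u,\xi^v)$ has the law of $(\xi,\xi')$ in (6).

List the nodes so that parents in $R$ precede their children, and apply the chain rule. Conditioning on the earlier full labelings, instead of the earlier labels, can only lower each term. Thus

$$H(\nu)\ge H(\mathbf y\mid R)\ge H(\tau_o)+\sum_{v\ne o}\big(H(\tau_v)-I(\tau_{e(v)})\big)=H_T(\tau).$$

To bound the penalty on $e=(s,t)$, let $z$ be the lowest common ancestor of $s$ and $t$ in $R$. The kernels applied on the way from $\xi^z$ to $\xi^s$ are exactly the $Q_v$ with $s\in S_v$ and $t\notin S_v$. The same holds with $s$ and $t$ exchanged.

**Rigid tables** Take $\ell=c$ and $K=2$. Define $Q_v$ in three steps:

1. Draw a label $j$ for $p(v)$ from $\tau_{e(v)}$, conditioned on the label $\xi_v$ at $v$.
2. Draw a label $i$ for $v$ from $\tau_{e(v)}$, conditioned on $j$.
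3. If $i=\xi_v$, put $\xi'=\xi$. Otherwise draw $\xi'$ from $\pi$ conditioned on $\xi'_v=i$.

Both $(\xi_v,j)$ and $(i,j)$ have law $\tau_{e(v)}$. Given $(\xi_v,i)$, the labeling $\xi$ has law $\pi$ conditioned on its label at $v$. So in both cases of step 3, $\xi'$ has law $\pi$ conditioned on $\xi'_v=i$. As $i\sim\tau_v$, this gives $\xi'\sim\pi$. Also $H(i\mid\xi)\ge H(i\mid\xi,j)=H(i\mid j)$, which proves (6).

If $i\ne\xi_v$, rigidity implies $D_{e(v)}(\xi_v,j)+D_{e(v)}(i,j)\ge1$. Hence $\Pr(\xi'\ne\xi)\le2r_v$.

If no kernel on the two paths from $z$ changes the labeling, then $D_e(\mathbf y)=D_e(\xi^z)$. Otherwise $D_e(\mathbf y)\le\kappa$. By (5),

$$\mathbb E_\nu D_e\le b_e+\kappa\sum_{v\ne o}2r_v\Pr(e\in\partial S_v)\le b_e+4\kappa c_e.$$

**Twisted metric tables** Here a small change at $v$ could move distant nodes a long way, so we need the radius bound. Take $\ell=b+c$ and $K=4$. Define $Q_v$ in two steps:

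1. Draw a label $i$ for $v$ from $\tau_{e(v)}$, conditioned on the label $\xi_{p(v)}$ at $p(v)$.
2. Draw $\xi'$ from $\pi$ conditioned on $\xi'_v=i$.

The pair $(i,\xi_{p(v)})$ has law $\tau_{e(v)}$, so (6) holds.

Let $\Delta_v(w)=\mathbb E\,d_w(\xi_w,\xi'_w)$ be the mean displacement that $Q_v$ causes at $w$. Applying (4) on $e(v)$ with $j=j'=\xi_{p(v)}$ gives

$$\Delta_v(v)\le b_{e(v)}+c_{e(v)}=r_v.$$

Applying (4) to $\xi$ and $\xi'$ on any edge $f=(w,w')$ gives

$$|\Delta_v(w)-\Delta_v(w')|\le2b_f\le2\ell_f.$$

Summing along the path provided by Fact 2, we get $\Delta_v(w)\le2r_v$ whenever $w\in S_v$.

By (3),

$$D_e(\mathbf y)\le D_e(\xi^z)+d_s(\xi^z_s,\xi^s_s)+d_t(\xi^z_t,\xi^t_t).$$

We bound the last two terms by the triangle inequality along the paths in $R$. Taking expectations, first given $R$ and then over $R$, yields

$$\mathbb E_\nu D_e\le b_e+\sum_{v\ne o}2r_v\Pr(e\in\partial S_v)\le b_e+8(b_e+c_e).$$

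**Fact 3** *Let $\tau\in\mathrm{LOCAL}(G)$, and let $\pi$ be a distribution with node marginals $\tau_s$. Suppose the tables are $\kappa$-rigid or twisted metric. Then there is a distribution $\nu$ with the same node marginals, with $H(\nu)\ge\min_TH_T(\tau)$, and such that on every edge*

$$\mathbb E_\nu D_e\le\begin{cases}\mathbb E_\pi D_e+4\kappa\,c_e(\tau)&\text{for $\kappa$-rigid tables},\\[2pt] 9\,\mathbb E_\pi D_e+8\,c_e(\tau)&\text{for twisted metric tables}.\end{cases}$$

### 3.3 Distortion of TRW

Suppose $\alpha$ is finite. Let $a=\alpha+4\kappa$ in the rigid case and $a=9\alpha+8$ in the twisted metric case. Let $\tau$ attain the maximum in $\mathrm{TRW}_{\mathcal P}(\theta,aJ)$.

Fact 1 gives a distribution $\pi$ with $\mathbb E_\pi D_e\le\alpha c_e$. Fact 3 then gives $\nu$ with $\mathbb E_\nu D_e\le ac_e$. Substituting $\nu$ in (1),

$$A(\theta,J)\ge\langle\theta,\tau\rangle-a\langle J,c\rangle+\min_TH_T(\tau)=\mathrm{TRW}_{\mathcal P}(\theta,aJ).$$

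In the other direction, replace the entropy in (2) by any function on $\mathcal P$ whose absolute value is at most a constant $B$. If the resulting bound has finite distortion $C'$, then for every $\beta>0$ the parameters $(\beta\theta,\beta J)$ give

$$\beta\,\mathrm{LP}_{\mathcal P}(\theta,C'J)-B\le A(\beta\theta,\beta J)\le\beta\,\mathrm{MAP}(\theta,J)+n\log m.$$

Letting $\beta\to\infty$ shows that $C'\ge\alpha$. This proves our main result.

**Fact 4** *For every connected graph, every number of labels and every relaxation $\mathcal P$, the distortion $C$ of* (2) *and the integrality gap $\alpha$ satisfy*

$$\alpha\le C\le\alpha+4\kappa\quad\text{for $\kappa$-rigid tables},$$

$$\alpha\le C\le9\alpha+8\quad\text{for twisted metric tables}.$$

*In particular, $\alpha\le C\le\alpha+4$ for binary pairwise MRFs. Every bounded entropy approximation on $\mathcal P$ has distortion at least $\alpha$.*

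Over the marginal polytope, every binary pairwise MRF therefore satisfies

$$\mathrm{TRW}_{\mathrm{MARG}}(\theta,5J)\le A(\theta,J)\le\mathrm{TRW}_{\mathrm{MARG}}(\theta,J).$$

The same holds with 17 in place of 5 for every twisted metric model. This is the objective that Krishnan et al. (2015) optimize with a MAP solver.

Any rounding that preserves node marginals can be inserted in Fact 4. For example, Chekuri et al. (2004) give such roundings of $\mathrm{LOCAL}(G)$ with factor 1 for the table $|i-j|$ and factor $2+\sqrt2$ for its truncations. The corresponding distortions are at most 17 and 39, however many labels there are.

### 3.4 Free energy and pseudomarginals

Suppose the distortion $C$ is finite, and fix $\theta$ and $J$. Write $A(\beta)=A(\theta,\beta J)$ and $U(\beta)=\mathrm{TRW}_{\mathcal P}(\theta,\beta J)$. Both functions are convex. Also $U(0)=A(0)$, because $H_T(\tau)\le\sum_sH(\tau_s)$.

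The free energy of the interactions is $F=A(0)-A(1)$, and its TRW estimate is $\hat F=U(0)-U(1)$. By the definition of $C$ and the convexity of $U$,

$$\hat F\le F\le U(0)-U(C)\le C\hat F.$$

Next, let $\mathcal E=-A'(1)$ be the true mean of the total penalty. Let $\hat{\mathcal E}(\beta)=\langle J,c(\tau)\rangle$, where $\tau$ is any maximizer for $U(\beta)$. Then $-\hat{\mathcal E}(\beta)$ is a subgradient of $U$ at $\beta$, and convexity gives

$$(2C-1)\mathcal E\ge A(1)-A(2C)\ge U(C)-U(2C)\ge C\hat{\mathcal E}(2C),$$

$$\tfrac12\mathcal E\le A(\tfrac12)-A(1)\le U(\tfrac12)-U(C)\le(C-\tfrac12)\hat{\mathcal E}(\tfrac12).$$

**Fact 5** *If the distortion $C$ is finite, then $\hat F\le F\le C\hat F$ and*

$$\tfrac12\hat{\mathcal E}(2C)\le\mathcal E\le(2C-1)\hat{\mathcal E}(\tfrac12).$$

Individual pseudomarginals can be arbitrarily inaccurate (Krishnamurthy et al. 2008). Fact 5 shows that they still control the mean total penalty.

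## 4 Tractable bounds for frustrated MRFs

On a frustrated cycle the gap of $\mathrm{LOCAL}(G)$ is infinite, so a tighter relaxation is needed. In this section we bound the gaps of tractable relaxations for shift tables.

### 4.1 Removing the node potentials

Let $\gamma$ be the least number, at least 1, such that

$$\min_{\mathbf x}\sum_eJ_eD_e(\mathbf x)\le\gamma\langle J,c(\tau)\rangle\qquad\text{for all }J\ge0,\ \tau\in\mathcal P.$$

This is the gap when $\theta=0$, so $\gamma\le\alpha$.

We use correlated sampling. Any finite family of distributions on $\mathcal X$ has a coupling in which each pair disagrees with probability at most twice its total variation distance (Kleinberg and Tardos 2002). For $m=2$, a common uniform threshold achieves factor 1. Write $a_m$ for this factor.

Given $\theta$, $J$ and $\tau$, let $\mathbf x$ minimize $\sum_eJ_eD_e$. Apply correlated sampling to the distributions $k\mapsto\tau_s(x_s+k)$, and add $\mathbf x$ to the outcome. The resulting labeling has node marginals $\tau_s$.

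On an edge with $D_e(\mathbf x)=0$ we have $D_{st}(i,j)=[\![i-x_s\ne j-x_t]\!]$. The two shifted distributions are thus within total variation distance $c_e$, and the mean penalty is at most $a_mc_e$. The remaining edges have total coupling at most $\gamma\langle J,c\rangle$.

It follows that $\mathrm{MAP}(\theta,J)\ge\langle\theta,\tau\rangle-(\gamma+a_m)\langle J,c\rangle$, so $\alpha\le\gamma+a_m$. Fact 4 with $\kappa=1$ now gives the following.

**Fact 6** *For shift tables and any relaxation, $\gamma\le C\le\gamma+6$. For binary pairwise MRFs, $\gamma\le C\le\gamma+5$.*

### 4.2 Cycle and semidefinite relaxations

Call a cycle *frustrated* if its shifts, oriented along the cycle, do not sum to zero modulo $m$. Let $\mathrm{CYCLE}$ consist of the $\tau\in\mathrm{LOCAL}(G)$ for which the $c_e$ sum to at least 1 on every frustrated cycle. For $m=2$ these constraints are among those used by Sontag and Jaakkola (2007). Adding further valid constraints cannot increase the distortion.

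**General graphs** We use the region-growing argument for multicuts (Garg et al. 1996), in its probabilistic form. For any edge lengths and any $\delta>0$, there is a random partition of $V$ into parts of diameter at most $\delta$ that cuts an edge of length $c_e$ with probability $O(\log n)\,c_e/\delta$ (Bartal 1996). Take $\delta=1/4$.

In each part choose a center and label it 0. Label every other node of the part by following the shifts along a shortest path from the center.

A closed walk of length less than 1 contains no frustrated cycle, so its shifts sum to zero. Hence every edge inside a part with $c_e<1/2$ has zero penalty. Every edge is therefore violated with probability $O(\log n)\,c_e$, which gives $\gamma=O(\log n)$.

**Planar graphs** Let $m=2$, and suppose $G$ has no $K_5$ minor. The polyhedron of nonnegative edge vectors that sum to at least 1 on every frustrated cycle then has 0/1 vertices. This is a special case of the theorem of Guenin (2001). Deleting a set of edges that meets every frustrated cycle leaves a model with a labeling of zero penalty. So $\gamma=1$.

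**Semidefinite constraints** Let $m=2$. Let $\mathrm{SDP}$ consist of the $\tau\in\mathrm{LOCAL}(G)$ for which there are unit vectors $\mathbf u_s$ with two properties:

- $c_{st}(\tau)=\|\mathbf u_s-(-1)^{g_{st}}\mathbf u_t\|^2/4$ on every edge;
- squared distances among the points $\pm\mathbf u_s$ obey the triangle inequality.

The Min UnCut algorithm of Agarwal et al. (2005) rounds such vectors to a labeling of total penalty $O(\sqrt{\log n})\langle J,c\rangle$. So $\gamma=O(\sqrt{\log n})$.

**Fact 7** *With arbitrary node potentials and couplings, the distortion is*

1. *$O(\log n)$ over* CYCLE *for shift tables, uniformly in $m$;*
2. *at most 6 over* CYCLE *for binary pairwise MRFs on graphs with no $K_5$ minor, including planar graphs;*
3. *$O(\sqrt{\log n})$ over* SDP *for all binary pairwise MRFs.*

Each of these bounds is a concave maximization that can be solved to a prescribed additive accuracy in polynomial time. The objective (2) is evaluated with a maximum spanning tree. Violated cycle constraints are found by shortest paths in the graph on $V\times\mathcal X$ that joins labels of zero penalty.

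Constant distortion in polynomial time for all binary models would give a constant-factor approximation for Min UnCut. That is NP-hard under the Unique Games Conjecture (Khot 2002), a proof of which has been announced (OpenAI 2026).

## 5 Closed-form lower bounds for circulant potentials

In this section there are no node potentials, and we write $A(J)$. We assume that $J_e>0$ and that $D_{st}(i,j)=D(i-j-g_{st})$, with arbitrary shifts modulo $m$. The common function $D\ge0$ must satisfy

$$D(0)=0,\qquad D(-k)=D(k),\qquad D(i+j)+D(i-j)\le2D(i)+2D(j).\tag{7}$$

Every translation-invariant metric satisfies (7), including the Ising and Potts penalties. So does the clock penalty $1-\cos(2\pi k/m)$, because $(1-\cos a)(1-\cos b)\ge0$. The clock penalty is not a metric in general.

### 5.1 Optimal edge appearance probabilities

These potentials are generalized associative. For positive edge appearance probabilities $\rho$, the closed form of Krishnamurthy et al. (2008) is

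$$A(J)\le\log m+\sum_e\rho_e\log\sum_k\exp\big(-J_eD(k)/\rho_e\big).\tag{8}$$

To verify it, write $J$ as an average of vectors equal to $J_e/\rho_e$ on a spanning tree and zero elsewhere. Then use the convexity of $A$ and sum out each tree from its leaves.

Let $\rho^*$ minimize $\sum_e\rho_e^2/J_e$ over the spanning tree polytope. This is the lexicographically optimal base of Fujishige (1980). It does not depend on $D$, on $m$, or on the scale of $J$.

Put $w_e=\rho^*_e/J_e$. By first-order optimality, $\rho^*$ is a mixture of minimum spanning trees for $w$. All $\rho^*_e$ are positive, since an edge with $w_e=0$ could replace an edge of positive weight in one of these trees. Let $\mathrm{CF}(J)$ be the right side of (8) at $\rho^*$.

Define $q_e(k)\propto\exp(-2D(k)/w_e)$ and $c_e=\sum_kq_e(k)D(k)$. The entropy $H(q_e)$ is a nondecreasing function of the temperature $w_e$. Minimum spanning trees for $w$ are therefore also minimal for the weights $H(q_e)$, and

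$$\mathrm{CF}(2J)=\log m+\sum_e\rho^*_eH(q_e)-2\langle J,c\rangle=\log m+\min_T\sum_{e\in T}H(q_e)-2\langle J,c\rangle.\tag{9}$$

For any other $\rho$, the Gibbs inequality bounds the term of $e$ in (8), at couplings $2J$, from below by $\rho_eH(q_e)-2J_ec_e$. By (9), $\rho^*$ thus minimizes (8) at $2J$. Since $\rho^*$ does not depend on the scale of $J$, it is optimal at every scale.

### 5.2 The lower bound

Apply Fact 2 with $\ell=c$ and $K=2$. Independently of $R$, draw a uniform label $\zeta_o$ and independent labels $\zeta_v\sim q_{e(v)}$ for $v\ne o$. For any fixed labeling $\mathbf x$, put

$$y_s=x_s+\sum_{v:\,s\in S_v}\zeta_v\pmod m.$$

Given $R$, the map $\zeta\mapsto\mathbf y$ is a bijection. Hence $H(\mathbf y)\ge\log m+\sum_{e\in T}H(q_e)$.

Each $\zeta_v$ is symmetric, so (7) gives $\mathbb E\,D(k\pm\zeta_v)\le D(k)+r_v$ for every $k$ and every $v\ne o$. On an edge $e=(s,t)$, the difference $y_s-y_t$ equals $x_s-x_t$ plus one term $\pm\zeta_v$ for each $v$ with $e\in\partial S_v$. Adding these terms one at a time and using (5),

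$$\mathbb E\,D_e(\mathbf y)\le D_e(\mathbf x)+2c_e.$$

By (1) and (9), $A(J)\ge\mathrm{CF}(2J)-\sum_eJ_eD_e(\mathbf x)$.

Let $E_0=\min_{\mathbf x}\sum_eJ_eD_e(\mathbf x)$. Bounding one third of each total penalty from below by $E_0/3$ gives $A(J)\le A(2J/3)-E_0/3$. Together with (8), this proves the following.

**Fact 8** *For circulant tables satisfying* (7), *with positive couplings and no node potentials, every labeling $\mathbf x$ gives the lower bound*

$$A(J)\ge\mathrm{CF}(2J)-\sum_eJ_eD_e(\mathbf x).$$

*Moreover,*

$$\mathrm{CF}(2J)-E_0\le A(J)\le\mathrm{CF}(2J/3)-E_0/3,$$

*where the left side is the right side evaluated at $3J$. If the model is unfrustrated, so that $E_0=0$, then*

$$\mathrm{CF}(2J)\le A(J)\le\mathrm{CF}(J).\tag{10}$$

Bounds based on tree packings and on laminar families of cuts are classical in network reliability (Colbourn 1987). The factor 2 in (10) is the counterpart of the familiar factor between edge connectivity and tree packing.

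## 6 Limits of the bounds

### 6.1 Complete graphs

Take the attractive binary model on the complete graph, with all couplings equal to $L$. By symmetry $\rho^*_e=2/n$. Every nonconstant labeling violates at least $n-1$ edges. Hence

$$\mathrm{CF}(aJ)=\log2+(n-1)\log\big(1+e^{-anL/2}\big),\qquad A(J)\le\log2+2^ne^{-(n-1)L}.$$

If $a<2-2/n$, then $\mathrm{CF}(aJ)>A(J)$ for large $L$.

**Fact 9** *No smaller constant can replace 2 in* (10) *on all graphs, even for binary labels.*

### 6.2 Tables with bounded distortion

We now take $\mathcal P=\mathrm{MARG}(G)$, so that the entropy is the only source of error. For a table $D$, let $N(i)=\{j:D(i,j)=0\}$. Call $D$ *rectangular* if any two of these sets are equal or disjoint.

**Fact 10** *Consider TRW over the marginal polytope.*

1. *Let one symmetric table be used on all edges. The distortion is bounded over all graphs if and only if the table is rectangular.*
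2. *Fix a list of $m$ nonnegative numbers with minimum zero, not all zero. The distortion is bounded over all graphs and all generalized associative tables with this list if and only if exactly one entry is zero.*

*Proof* We first show that a table that is not rectangular has infinite distortion on the 4-cycle. For such a table there are labels with

$$D(i,j)=D(i',j)=D(i',j')=0<D(i,j').$$

Let the nodes of the cycle alternately index rows and columns. Give the row nodes potential 0 on $\{i,i'\}$ and the column nodes potential 0 on $\{j,j'\}$. Give all other labels potential $-L$, and put $J_e=L$.

Call the labels $i$ (at row nodes) and $j'$ (at column nodes) *occupied*. The labelings with exponent zero correspond to the seven independent sets of the cycle. So $A\to\log7$ as $L\to\infty$.

Let $\mu$ be uniform on these seven labelings. For all $a$ and $L$ we have $\mathrm{TRW}_{\mathrm{MARG}}(\theta,aJ)\ge\min_TH_T(\mu)$. Each spanning tree $T$ is a path. The difference $H_T(\mu)-\log7$ is the relative entropy of $\mu$ with respect to the Markov chain on $T$ with the same edge marginals. That chain can occupy both ends of the path, which $\mu$ never does. The difference is therefore positive, and no finite $a$ gives a lower bound for all $L$.

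For part 1, it remains to treat a symmetric rectangular table $D$. We may assume it is not identically zero. Put $\bar D=[\![D>0]\!]$ and $d(i,i')=[\![N(i)\ne N(i')]\!]$. Since both functions take values in $\{0,1\}$, conditions (3) and (4) need checking only when their right sides vanish.

- If $N(i)=N(i')$ and $N(j)=N(j')$, then $\bar D(i,j)=\bar D(i',j)=\bar D(i',j')$. This is (3).
- Suppose $j\in N(i)$ and $j'\in N(i')$. If $N(i)=N(i')$, then $i\in N(j)\cap N(j')$, so $N(j)=N(j')$. The converse follows by symmetry. This is (4).

So $\bar D$ is twisted metric. For $\tau\in\mathrm{MARG}(G)$, apply Fact 3 to $\bar D$, with $\pi$ a distribution whose marginals are $\tau$. We obtain $\mathbb E_\nu D_e\le17\kappa\,c_e(\tau)$, where $\kappa$ is the ratio of the largest to the smallest positive entry of $D$. By (1), the distortion is at most $17\kappa$.

For part 2, a list with one zero gives rigid tables after rescaling, so Fact 4 applies. If the list has $k$ zeros with $1<k<m$, arrange it in a circulant table with $N(i)=\{i,\dots,i+k-1\}$. Then $N(0)$ and $N(1)$ meet but differ, so the table is not rectangular. □

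The boundary in part 1 is the one that Dyer and Greenhill (2000) found for exact counting. The labelings of zero penalty can be counted in polynomial time for symmetric rectangular tables, and counting them is #P-complete for all other symmetric tables.

## 7 Conclusion

For binary and twisted metric MRFs, the distortion of optimized TRW at all temperatures is determined, up to universal constants, by the integrality gap of its relaxation. By this measure, spanning trees already capture the entropy, and any larger improvement must come from the polytope. This is consistent with the experiments on tighter relaxations. It also gives tractable upper and lower bounds with guarantees for frustrated models. For the circulant potentials of Sect. 5, one closed form and the ground state penalty provide both bounds.

Our results concern the optimal value of the variational problem. They do not imply that message passing converges, or that the additive error at the original couplings is small. We do not know the best constants in Fact 4. It would also be interesting to know whether entropies based on larger regions can bring the distortion arbitrarily close to the integrality gap in frustrated models.

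## References

Agarwal, A., Charikar, M., Makarychev, K., & Makarychev, Y. (2005). O(√log n) approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems. In *STOC*.

Agrawal, A., Klein, P., & Ravi, R. (1995). When trees collide: an approximation algorithm for the generalized Steiner problem on networks. *SIAM Journal on Computing*, *24*(3).

Bartal, Y. (1996). Probabilistic approximation of metric spaces and its algorithmic applications. In *FOCS*.

Chekuri, C., Khanna, S., Naor, J., & Zosin, L. (2004). A linear programming formulation and approximation algorithms for the metric labeling problem. *SIAM Journal on Discrete Mathematics*, *18*(3).

Colbourn, C. J. (1987). *The combinatorics of network reliability*. Oxford University Press.

Cosson, R., & Shah, D. (2021). Quantifying variational approximation for the log-partition function. In *COLT*. arXiv:2102.10196.

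Dyer, M., & Greenhill, C. (2000). The complexity of counting graph homomorphisms. *Random Structures and Algorithms*, *17*(3–4).

Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, *5*(2).

Garg, N., Vazirani, V. V., & Yannakakis, M. (1996). Approximate max-flow min-(multi)cut theorems and their applications. *SIAM Journal on Computing*, *25*(2).

Goemans, M. X., & Williamson, D. P. (1995). A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, *24*(2).

Guenin, B. (2001). A characterization of weakly bipartite graphs. *Journal of Combinatorial Theory, Series B*, *83*(1).

Jain, V., Koehler, F., & Risteski, A. (2019). Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. In *STOC*. arXiv:1808.07226.

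Jerrum, M., & Sinclair, A. (1993). Polynomial-time approximation algorithms for the Ising model. *SIAM Journal on Computing*, *22*(5).

Khot, S. (2002). On the power of unique 2-prover 1-round games. In *STOC*.

Kleinberg, J., & Tardos, É. (2002). Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM*, *49*(5).

Könemann, J., Leonardi, S., & Schäfer, G. (2005). A group-strategyproof mechanism for Steiner forests. In *SODA*.

Krishnamurthy, D., Chakrabarti, S., & Chaudhuri, S. (2008). New closed-form bounds on the partition function. *Machine Learning*, *72*, 205–229.

Krishnan, R. G., Lacoste-Julien, S., & Sontag, D. (2015). Barrier Frank-Wolfe for marginal inference. In *NIPS*. arXiv:1511.02124.

Liu, J., & Yin, Y. (2026). Approximating #BIS in $\exp(\tilde O(n^{1/3}))$ time. arXiv:2611.06657.

Liu, Q., & Ihler, A. T. (2010). Negative tree reweighted belief propagation. In *UAI*. arXiv:1203.3494.

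OpenAI (2026). The Unique Games Theorem. Preprint, github.com/openai/math.

Risteski, A. (2016). How to calculate partition functions using convex programming hierarchies: provable bounds for variational methods. In *COLT*.

Risteski, A., & Li, Y. (2016). Approximate maximum entropy principles via Goemans-Williamson with applications to provable variational methods. In *NIPS*.

Ruozzi, N. (2012). The Bethe partition function of log-supermodular graphical models. In *NIPS*.

Sly, A., & Sun, N. (2014). Counting in two-spin models on d-regular graphs. *Annals of Probability*, *42*(6).

Sontag, D., & Jaakkola, T. (2007). New outer bounds on the marginal polytope. In *NIPS*.

Wainwright, M. J., Jaakkola, T. S., & Willsky, A. S. (2005). A new class of upper bounds on the log partition function. *IEEE Transactions on Information Theory*, *51*(7), 2313–2335.
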